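# Regularized Newton iterates can stall once the shift decays faster than a critical power

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the regularization of Newton's method may vanish when the steps satisfy the Wolfe conditions. Suppose that the Hessians at the iterates are positive semidefinite and that $k^{-\gamma}I$ is added to the $k$th one. For $C^\infty$ objective functions, convergence to a non-stationary point is excluded if and only if $\gamma\le 4/3$ in three or more variables, $\gamma\le 3/2$ in two variables, and $\gamma\le 5/3$ for convex functions of two or more variables. The classical theory covers $\gamma\le1$. We also find the critical power for every Hölder class above $C^2$. For locally Lipschitz Hessians and nonincreasing shifts $\lambda_k$, the exact condition is $\sum\lambda_k^{3/4}=\infty$.

## 1. Introduction

Newton's method with a line search is usually protected by adding a perturbation to the Hessian. This note asks how small the perturbation may be. Given $f:\mathbb R^n\to\mathbb R$, with $n\ge2$, we write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. We consider iterates

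$$B_ks_k=-\alpha_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad k=1,2,\dots,\tag{1}$$

with step sizes $\alpha_k>0$ that satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\eta\, g_k^ts_k,\tag{2}$$

$$g_{k+1}^ts_k\ge\beta\, g_k^ts_k,\tag{3}$$

where $0<\eta<\beta<1$. The matrices $B_k$ are symmetric positive definite, and

$$\sup_k\|B_k\|<\infty,\qquad B_k\succeq H_k,\qquad B_k\succeq\lambda_kI\tag{4}$$

for a given nonincreasing sequence $\lambda_k\ge0$. We have two cases in mind. One is the regularized method, $B_k=H_k+\lambda_kI$ with $H_k\succeq0$. The other is the pure method, $B_k=H_k$, for which $\lambda_k$ is a lower bound on the eigenvalues of the Hessian.

Fletcher [3] asked whether the pure method can accumulate at a non-stationary point. Byrd, Marazzi and Nocedal [1] excluded certain points of this kind. Mascarenhas [6] then gave examples of convergence to a non-stationary point, with locally Lipschitz Hessians. In his first example the smallest eigenvalue of $H_k$ has order $16^{-k}$. Jarre and Toint [4] found strictly convex $C^2$ examples, one of them with exact line searches.

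In the other direction, Zoutendijk's theorem and the usual bound on the angle between $s_k$ and $-g_k$ exclude such limits when $\sum\lambda_k=\infty$ (see [3, 9]). Shifts tied to $\|g_k\|$, as in [7], stay away from zero near a non-stationary point. The introduction of [6] proposes to relate Fletcher's question to the size of the perturbation, but we know of no work that locates the boundary between these two groups of results.

The boundary depends on smoothness, dimension and convexity. For real $r>2$, let $\mathcal C^r$ be the class of functions whose derivatives of order $j=\lceil r\rceil-1$ are locally Hölder continuous with exponent $r-j$. Thus $\mathcal C^3$ means a locally Lipschitz Hessian. We also allow $r=\infty$, with $\mathcal C^\infty=C^\infty$. Table 1 assigns an order $d$ to each class, and we put

$$p=\frac d{2d-2}.$$

**Table 1.** The classes and their critical powers

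| Class | $d$ | $1/p$ when $r=\infty$ |
|---|---|---|
| all $f\in\mathcal C^r$, for a fixed $n\ge3$ | $\min(r,3)$ | $4/3$ |
| all $f\in\mathcal C^r$, for $n=2$ | $\min(r,4)$ | $3/2$ |
| convex $f\in\mathcal C^r$, for a fixed $n\ge2$ | $\min(r,6)$ | $5/3$ |

**Theorem 1.** *Each class in table 1 contains a function $f_0$, with bounded level sets, that has the following property. Let $\lambda_k\ge0$ be nonincreasing and assume that*

*(a) $\sum\lambda_k^p<\infty$, if $r=d$;*

*(b) $\lambda_k=O(k^{-\gamma})$ for some $\gamma>1/p$, if $r>d$.*

*Then for every $\theta\in[0,1)$ there are $M>0$ and $\theta'>\theta$ such that, for $f=Mf_0$ and any prescribed shifts $\nu_k\in[0,\lambda_k]$, some sequence (1) with $B_k=H_k+\nu_kI$ converges to a non-stationary point and satisfies $H_k\succ\lambda_kI$ and*

$$g_{k+1}^ts_k=\theta\, g_k^ts_k,\qquad f(x_{k+1})-f(x_k)\le\theta' g_k^ts_k.\tag{5}$$

The choice $\nu_k=\lambda_k$ gives the regularized method and $\nu_k=0$ gives the pure one. With $\theta=\eta$ we obtain (2) and (3), and even the strong Wolfe conditions, for any given $\eta<\beta$. With $\theta=0$ the line searches are exact: $x_{k+1}$ is a strict local minimizer on the search line, and it is the global one if $f$ is convex. In that case (2) and (3) hold whenever $\eta\le\theta'$.

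The exponents in theorem 1 cannot be improved.

**Theorem 2.** *Let $f$ belong to a class in table 1 and let $\lambda_k\ge0$ be nonincreasing, with $\sum\lambda_k^p=\infty$. Then every bounded sequence that satisfies (1)–(4) has $\liminf\|g_k\|=0$.*

**Corollary.** *Fix $\eta$, $\beta$ and a class in table 1, and let $\lambda_k=k^{-\gamma}$ with $\gamma\ge0$. Some $f$ in the class has a sequence satisfying (1)–(4) that converges to a non-stationary point if and only if $\gamma>2-2/d$.*

When $r=d$ the two theorems decide every nonincreasing sequence $\lambda_k$. This includes the class $\mathcal C^3$ of the examples in [6], where the condition is $\sum\lambda_k^{3/4}=\infty$. When $r>d$ they decide every power, including the critical one, but leave open borderline sequences such as $(k\log^2(k+1))^{-1/p}$. Our examples describe the worst case: they are not analytic, and their starting points depend on the shifts.

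The numbers 3, 4 and 6 have a simple meaning. Near a false limit the curvature along a step is almost zero where the step starts, while (3) forces it to be positive on average. A cubic can do this. In the plane consecutive steps are almost parallel, so the curvature must be small at both ends, and this takes a quartic. If $f$ is convex then both zeros of the curvature are double, and this takes a sextic. It is less evident that extra variables do not help a convex function; that is a consequence of lemma 2 below.

Several ingredients come from earlier work. The composite form of our planar functions, the log-periodic term in example 1 and the first bound in (15) come from [6]. Convex examples of this failure go back to [4], and iterates that circle a polygon appear in [5]. The first case in section 4 uses the cubic decrease estimate familiar from [8]. The use of $\log\det$ as a potential comes from the analysis of quasi-Newton methods [2].

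## 2. The examples in two variables

Theorem 1 follows from the four examples in table 2. Example 1 proves case (a) for all classes, and the others prove case (b).

**Table 2.** The four examples

| Example | $n$ | Smoothness | Convexity claimed | $d$ | Definition |
|---|---|---|---|---|---|
| 1 | 2 | $\mathcal C^d$ | yes | $2<d\le6$ | (6), (10) |
| 2 | 2 | $C^\infty$ | no | 4 | (6), (11) |
| 3 | 2 | $C^\infty$ | yes | 6 | (6), (11) |
| 4 | 3 | $C^\infty$ | no | 3 | (12) |

We make three reductions.

- Multiplying $f_0$ by $M$ is equivalent to dividing $\lambda_k$ and $\nu_k$ by $M$. We therefore work with $f=f_0$, assume $0\le\nu_k\le\lambda_k/M$, and prove $H_k\succ(\lambda_k/M)I$.
- To add variables, add half the sum of their squares to $f$, start them at zero and take $M>\lambda_1$.
- To make the level sets bounded, add a smooth convex function that vanishes for $\|x\|\le5$ and grows like $\|x\|^4$. This does not affect the iterates below.

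In the rest of the paper $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line.

Fix a smooth convex $\phi$ with $\phi'\ge1/2$ everywhere and $\phi(t)=t^2/2$ for $t\ge1$. The planar examples are

$$f(a,b)=\phi(a+G(b))+F(b),\tag{6}$$

with $F,G\in C^2$, $G$ convex and $G(0)=G'(0)=0$. We write

$$D_G(b,b')=G(b)-G(b')-G'(b')(b-b'),$$

and similarly for other functions. For a pair $b,b'$ we put

$$\ell=|b'-b|,\qquad L=|G'(b')-G'(b)|+|F'(b)|+|F'(b')|.$$

The next lemma steers the second coordinate through prescribed intervals.

**Lemma 1.** *Let $I_1,I_2,\dots$ be compact intervals such that, for all $k$, $b\in I_k$ and $b'\in I_{k+1}$:*

*(i) $F'(b)(b'-b)<0<F'(b')(b'-b)$, $G''(b)=0$ and $F''(b)\le1$. Moreover, $F''=0$ at one endpoint of $I_k$ and $F''\ge|F'|$ at the other.*

*(ii) $|b|$, $|F'(b)|$ and $|G'(b)|$ are at most $(1-\theta)/100$, and $\sum_k\max_{I_k\times I_{k+1}}L\ell\le(1-\theta)/4$.*

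*(iii) $|F'(b)F'(b')|\ge30\lambda_k/M$.*

*(iv) $D_{F+G}(b,b')\ge cL\ell$.*

*Then there are iterates $x_k=(a_k,b_k)$, with $b_k\in I_k$, that satisfy (1) with $B_k=H_k+\nu_kI$, (5) with $\theta'=\theta+c(1-\theta)/11$, and $H_k\succ(\lambda_k/M)I$. If $b_k\to0$ then they converge to a non-stationary point.*

*Proof.* Take any points $b_k\in I_k$. We first choose the numbers $\psi_k=a_k+G(b_k)$, starting from $\psi_1=2$, so that the equality in (5) holds. Write $b,b',\psi$ for $b_k,b_{k+1},\psi_k$, and put $\psi_{k+1}=\psi-h$, $D=D_G(b,b')$ and $\tilde D=D_G(b',b)$. Then $D,\tilde D\ge0$ and $D+\tilde D=|G'(b')-G'(b)|\ell$. As long as $\psi$ and $\psi-h$ lie in $[1,2]$,

$$g_k^ts_k=-\psi(h+\tilde D)-|F'(b)|\ell,\qquad g_{k+1}^ts_k=(\psi-h)(D-h)+|F'(b')|\ell.\tag{7}$$

The equality in (5) becomes

$$\big((1-\theta)\psi-h\big)h=(\psi-h)D+\theta\psi\tilde D+\big(|F'(b')|+\theta|F'(b)|\big)\ell.$$

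On $0\le h\le(1-\theta)/4$ the left side increases strictly and lies between $\frac34(1-\theta)h$ and $2h$. The right side does not increase and lies between $|F'(b')|\ell$ and $2L\ell$. By (ii), this interval contains $4L\ell/(1-\theta)$. Hence it contains a unique root, which depends continuously on $(\psi,b,b')$ and satisfies

$$|F'(b')|\ell/2\le h\le4L\ell/(1-\theta).$$

By (ii) and induction, the $\psi_k$ decrease and stay in $[1,2]$. The number $\sigma=(h+\tilde D)/\ell$ satisfies

$$|F'(b')|/2\le\sigma\le5L/(1-\theta)\le1/5.\tag{8}$$

Next we choose the $b_k$ so that the steps have the Newton direction. Put $q=G'(b)$ and $\kappa=q+\sigma\,\mathrm{sign}(b'-b)$. Then

$$s_k=(b'-b)\begin{pmatrix}-\kappa\\1\end{pmatrix},\qquad g_k=\begin{pmatrix}\psi\\ \psi q+F'(b)\end{pmatrix},\qquad H_k=\begin{pmatrix}1&q\\q&q^2+F''(b)\end{pmatrix}.$$

The determinant with columns $g_k$ and $(H_k+\nu_kI)s_k$ equals $(b'-b)R_k$, where

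$$R_k=\psi F''(b)-\sigma|F'(b)|+\nu_k\big(\psi(1+q\kappa)+\kappa F'(b)\big).$$

The coefficient of $\nu_k$ lies in $[0,3]$. Therefore (8) and (iii) give

$$R_k\le\psi F''(b)-\tfrac25|F'(b)F'(b')|.\tag{9}$$

So $R_k<0$ when $b_k$ is the endpoint with $F''=0$. At the other endpoint $R_k\ge(1-\sigma)|F'(b)|>0$. Both signs hold whatever the other $b_j$ are, and $R_k$ is a continuous function of $b_1,\dots,b_{k+1}$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$ has a zero if, for each $k$, its $k$th component has opposite signs on the two faces normal to the $k$th axis. Fixing $b_{N+1}$, we can thus solve $R_1=\dots=R_N=0$. A diagonal subsequence, as $N\to\infty$, gives points $b_k$ with $R_k=0$ for all $k$.

For these points (9) yields $\det H_k=F''(b)\ge|F'(b)F'(b')|/5>0$. The trace of $H_k$ is at most 3, so its eigenvalues are at least $|F'(b)F'(b')|/15>\lambda_k/M$ (✓). Since $R_k=0$, equation (1) holds with some real $\alpha_k$. This $\alpha_k$ is positive because $B_k\succ0$ and $g_k^ts_k<0$ (✓).

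Finally, (7) and (iv) give

$$f(x_k)-f(x_{k+1})+g_{k+1}^ts_k=h^2/2+(\psi-h)D+D_F(b,b')\ge cL\ell,$$

while (7) and (8) give $|g_k^ts_k|\le11L\ell/(1-\theta)$. This proves the inequality in (5) (✓). If $b_k\to0$ then $x_k\to(\lim\psi_k,0)$, and $\partial f/\partial a\ge1$ at this point. □

**Example 1.** Take $G=0$, $F(0)=F'(0)=0$ and

$$F''(b)=|b|^{d-2}\sin^2(\pi\log_2|b|).\tag{10}$$

The function $F$ is even and strictly convex, and $F(2b)=2^dF(b)$. It is smooth away from 0, with $|F^{(i)}(b)|\le C_i|b|^{d-i}$. Hence $f$ is convex and belongs to $\mathcal C^d$.

Assume $\sum\lambda_k^p<\infty$ and put $\lambda_0=\lambda_1$. For a small $\varepsilon>0$, let $\varepsilon_k$ be the least integer power of 2 that is at least $\varepsilon\big(2^{-k}+\lambda_{k-1}^{1/(2d-2)}\big)$. Then $\sum\varepsilon_k^d\le C\varepsilon^d$. We take

$$I_k=(-1)^k[\varepsilon_k,\sqrt2\,\varepsilon_k].$$

At the inner endpoint $F''=0$. At the outer one $F''=|b|^{d-2}\ge|F'|$. Also $L\ell\le C(\varepsilon_k+\varepsilon_{k+1})^d$. Thus (i) and (ii) hold if $\varepsilon$ is small. Condition (iii) holds for large $M$, because

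$$|F'(b)F'(b')|\ge F'(1)^2(\varepsilon_k\varepsilon_{k+1})^{d-1}\ge F'(1)^2\varepsilon^{2d-2}\lambda_k.$$

The ratio $D_F(b,b')/(L\ell)$ is continuous and positive on $\{bb'\le0\}\setminus\{(0,0)\}$, and it does not change when $(b,b')$ is doubled. By compactness it has a positive lower bound, which is (iv). Since $\varepsilon_k\to0$, lemma 1 validates the example.

**Examples 2 and 3.** Let $d=4$ or $d=6$. Let $P$ be the even polynomial of degree $d$ with $P(0)=0$ and $P''(t)=(1-t^2)^{d/2-1}$. We place small copies of $P$ at points that tend to zero. Put

$$c_j=2^{-j},\qquad t_j=2^{-j^2},\qquad\varepsilon_j=2^{-j^3}.$$

Choose smooth functions $\chi,\xi\ge0$. The function $\chi$ equals 1 for $|t|\le1/8$ and vanishes for $|t|\ge1/6$. The function $\xi$ equals 1 for $1/8\le|t|\le1/6$ and vanishes unless $1/10<|t|<1/4$. Define

$$F(b)=\sum_{j\ge j_0}t_j\varepsilon_j^d\,P\Big(\frac{b-c_j}{\varepsilon_j}\Big)\chi\Big(\frac b{c_j}-1\Big),\qquad G''(b)=\sum_{j\ge j_0}t_j\,\xi\Big(\frac b{c_j}-1\Big).\tag{11}$$

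The $j$th terms are supported in the interval $[3c_j/4,5c_j/4]$, and these intervals are disjoint. On the $j$th one,

$$|F^{(i)}|\le C_it_jc_j^{d-i},\qquad|G^{(i+2)}|\le C_it_jc_j^{-i}.$$

These bounds decay faster than every power of $c_j$, so $f\in C^\infty$.

We fix $j_0$ so large that $\varepsilon_j\le c_j/10$ and $|F''|\le t_j/2$ on the $j$th interval, for $j\ge j_0$. For $d=6$ this makes $f$ convex. Indeed, the Hessian of (6) is a positive semidefinite matrix plus $\mathrm{diag}(0,\phi'G''+F'')$. When $d=6$, the function $F''$ can be negative only where $1/8\le|b/c_j-1|\le1/6$ for some $j$, and there $\phi'G''\ge t_j/2$.

Assume $\lambda_k=O(k^{-\gamma})$ with $d\gamma>2d-2$. Take a large $J$ and divide the positive integers into consecutive blocks, labelled $j=J,J+1,\dots$, of even lengths $\varepsilon_j^{-d}$. For $k$ in block $j$ let

$$I_k=c_j+(-1)^k[\varepsilon_j/2,\varepsilon_j].$$

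Then $F'$ has the sign $(-1)^k$ on $I_k$. Each block ends with an even index, so the step to the next block, which goes to the left, has the direction required by (i). At the outer endpoint of $I_k$ we have $F''=0$, and at the inner one $F''/|F'|\ge c/\varepsilon_j$. So (i) holds for large $J$.

Along a step within block $j$, the function $G$ is affine and $L\ell\le Ct_j\varepsilon_j^d$. Also $D_F(b,b')\ge ct_j\varepsilon_j^d$, because $P$ is strictly convex on $[-1,1]$.

For the step from block $j$ to block $j+1$ we have $L\ell\le Ct_jc_j^2$. Here $b'\le c_j/2$ and $b\ge c_j$, and $G''=t_j$ on $[5c_j/6,7c_j/8]$. Hence

$$D_{F+G}(b,b')=\int_{b'}^b(F''+G'')(t)\,(b-t)\,dt\ge\frac{t_jc_j^2}{192}-Ct_jc_j^4.$$

This proves (iv) for large $J$. Each block contributes at most $Ct_j$ to the sum in (ii), so (ii) also holds for large $J$.

Finally, if $k$ is in block $j>J$ then $k\ge\varepsilon_{j-1}^{-d}$. Therefore

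$$\lambda_k\le C\,2^{-d\gamma(j-1)^3},\qquad|F'(b)F'(b')|\ge c\,\big(t_{j+1}\varepsilon_{j+1}^{d-1}\big)^2=2^{-(2d-2)j^3+O(j^2)}.$$

Since $d\gamma>2d-2$, the ratio $\lambda_k/|F'(b)F'(b')|$ is bounded, and (iii) holds for large $M$. Lemma 1 validates both examples.

## 3. The example in three variables

In example 4 the iterates circle a triangle that shrinks and turns slowly. We write $x=(a,w)\in\mathbb R\times\mathbb C$ and $\langle z,y\rangle=\mathrm{Re}(\bar zy)$. In this section

$$P(z)=\frac{|z|^2}2+\frac{\mathrm{Re}\,z^3}6,\qquad\nabla P(z)=z+\frac{\bar z^2}2,\qquad P''(z)\sigma=\sigma+\bar z\bar\sigma.$$

For $a>0$ define

$$\varepsilon=e^{-1/a^2},\qquad m=e^{-1/a}\varepsilon^2,\qquad A=\varepsilon m,\qquad\zeta=\varepsilon\,m^{i/\sqrt3}.$$

The objective function is

$$f(a,w)=a+a^2/2+F(a,w),\qquad F(a,w)=A\,P(w/\zeta),\tag{12}$$

with $F=0$ for $a\le0$. For $a>0$ we have $F=e^{-1/a}\big(\varepsilon|w|^2/2+\mathrm{Re}(m^{-i\sqrt3}w^3)/6\big)$. Hence $f\in C^\infty$ and $\nabla f(0)=(1,0)\neq0$.

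**The triangle.** Let $\omega=e^{2\pi i/3}$ and $v_k=\omega^ke^{-2\pi i/9}$, so that $v_{k+1}=\omega v_k=\bar v_k^2$. For $\sigma=v_{k+1}-v_k$, substitution gives

$$P''(v_k)\sigma=0,\qquad\overline{\nabla P(v_k)}\,\sigma=\tfrac32\omega,\qquad\overline{\nabla P(v_{k+1})}\,\sigma=\tfrac32,\qquad P(v_{k+1})=P(v_k).\tag{13}$$

Put $Z(z,z')=P''(z)(z'-z)$. At $(v_k,v_{k+1})$ its derivative with respect to $z$ is

$$dz\mapsto-dz+(\bar v_{k+1}-2\bar v_k)\,d\bar z.$$

This map is invertible because $|\omega-2|\ne1$. So the equation $Z(z,z')=E$ has a smooth solution $z=\Psi_k(z',E)$ near $v_k$, for $(z',E)$ near $(v_{k+1},0)$. Only three such functions are involved.

When $E=0$ the equation forces $|z|=1$, and multiplication by $z^2$ turns it into $z^2z'-z^3+z\bar z'=1$. Differentiating at $(v_k,v_{k+1})$ gives

$$2(\omega-1)v_k^2\,dz=-v_k^2\,dz'-v_k\,d\bar z'.$$

Thus $|dz|\le|dz'|/\sqrt3$. Consequently, near $(v_{k+1},0)$,

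$$|\Psi_k(z',E)-v_k|\le\tfrac23|z'-v_{k+1}|+C|E|.\tag{14}$$

The rotation in $\zeta$ serves to cancel a mixed derivative. Let dots denote derivatives with respect to $a$. For fixed $w$ and $y$, with $z=w/\zeta$ and $\sigma=y/\zeta$, we have $\langle\nabla_wF,y\rangle=A\langle\nabla P(z),\sigma\rangle$, and so

$$\frac1A\,\partial_a\langle\nabla_wF,y\rangle=\frac{\dot m}m\,\mathrm{Re}\Big(\big(1-\tfrac i{\sqrt3}\big)\overline{\nabla P(z)}\,\sigma\Big)-\Big\langle P''(z)\sigma,\frac{\dot\zeta}\zeta z\Big\rangle.\tag{$*$}$$

The number $(1-i/\sqrt3)\omega$ is purely imaginary. By (13), both terms in $(*)$ vanish at $z=v_k$, $\sigma=v_{k+1}-v_k$. We also note that the logarithmic derivatives of $m$, $A$ and $\zeta$ are $O(a^{-3})$ as $a\to0$.

**The iterates.** Assume $\lambda_k=O(k^{-\gamma})$ with $\gamma>4/3$. Take a small $a_1>0$ and put

$$h_*=\frac{6+3\theta}{4(1-\theta)},\qquad T(a)=\int_a^1\frac{dt}{A(t)},\qquad n_k=T(a_1)+k.$$

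Our unknown is a sequence $(z_k,h_k,\hat\alpha_k)$ in the set $\mathcal K$ defined by

$$|z_k-v_k|\le n_k^{-1/2},\qquad|h_k-h_*|\le\tfrac12,\qquad|\hat\alpha_k-h_*|\le\tfrac12.$$

This set is convex, and it is compact in the product topology. Writing $A_k=A(a_k)$, and likewise $m_k$, $\varepsilon_k$ and $\zeta_k$, we define

$$a_{k+1}=a_k-h_kA_k,\qquad x_k=(a_k,\zeta_kz_k),\qquad\alpha_k=\hat\alpha_kA_k>0.$$

Below, $o(1)$ denotes a quantity that tends to zero with $a_1$, uniformly in $k$, in the point of $\mathcal K$ and in the admissible shifts.

For small $a_1$ the $a_k$ are positive and decreasing. During one step $A$ and $\zeta$ change by factors $1+O(a_k^{-3}A_k)$. Hence $c\le T(a_{k+1})-T(a_k)\le C$, and $T(a_k)$ lies between two constant multiples of $n_k$. Since $\log T(a)\sim3/a^2$ as $a\to0$, we obtain

$$a_k^{-2}=O(\log n_k),\qquad A_k=n_k^{-1+o(1)},\qquad m_k^2=n_k^{-4/3+o(1)}.$$

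In particular $x_k\to0$. Given $a_1$, we choose $M$ so that $\lambda_k/M\le n_k^{-\gamma}$ for all $k$. Then $\nu_k\le\lambda_k/M=o(1)\,m_k^2$.

The step is $s_k=(-h_kA_k,\zeta_k\sigma_k)$, with $\sigma_k=z_{k+1}-z_k+O(a_k^{-3}A_k)$. Multiplied by $\bar\zeta_k/A_k$, the $w$ component of (1) reads

$$P''(z_k)\sigma_k-h_k\bar\zeta_k\,\partial_a\nabla_wF+\frac{\nu_k}{m_k^2}A_k\sigma_k+\hat\alpha_kA_k\nabla P(z_k)=0.$$

It therefore has the form

$$Z(z_k,z_{k+1})=E_k,\qquad E_k=O(a_k^{-3}A_k)=o(1)\,n_k^{-1/2}.$$

Divided by $A_k$, the $a$ component of (1) reads

$$-(1+F_{aa}+\nu_k)h_k+A_k^{-1}\langle\partial_a\nabla_wF,\zeta_k\sigma_k\rangle+\hat\alpha_k(1+a_k+F_a)=0.$$

By the cancellation in $(*)$, the middle term is $O(a_k^{-3}n_k^{-1/2})=o(1)$. So this equation has the form $\hat\alpha_k=h_k+o(1)$. Furthermore, (13) gives

$$\frac{g_k^ts_k}{A_k}=-h_k-\frac34+o(1),\qquad\frac{g_{k+1}^ts_k}{A_k}=-h_k+\frac32+o(1),\qquad\frac{f(x_{k+1})-f(x_k)}{A_k}=-h_k+o(1).$$

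Hence the equality in (5) has the form $h_k=h_*+o(1)$.

It follows that (1) and the equality in (5) hold for all $k$ if

$$z_k=\Psi_k(z_{k+1},E_k),\qquad h_k=h_*+E_k',\qquad\hat\alpha_k=h_*+E_k''\qquad(k\ge1).$$

Here $E_k',E_k''=o(1)$, and $E_k,E_k',E_k''$ are continuous functions of finitely many unknowns. By (14), for small $a_1$ the right sides define a continuous map of $\mathcal K$ into itself. The Schauder–Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. This fixed point gives the iterates (✓).

Since $\theta(h_*+3/4)=h_*-3/2$, we can fix $\theta'$ strictly between $\theta$ and $h_*/(h_*+3/4)$. The expansions above then give the inequality in (5) for small $a_1$ (✓).

**The Hessians.** Let $V$ be the $3\times3$ matrix with columns $(1,0)$, $s_k/A_k$ and $y=(0,i\zeta_k\sigma_k/\sqrt{A_k})$. Then $\|V\|=O(1/m_k)$. We claim that

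$$V^tH_kV=\begin{pmatrix}1&-h_*&0\\-h_*&h_*(h_*+\frac34)&0\\0&0&6\end{pmatrix}+o(1).$$

The second column follows from $H_ks_k=-\alpha_kg_k-\nu_ks_k$, together with $\nu_k\|V\|^2=o(1)$ and $g_k^ty=O(\sqrt{A_k})$. The $(1,1)$ entry is $1+F_{aa}$. The $(1,3)$ entry is $O(a_k^{-3}\sqrt{A_k})$, by $(*)$. The $(3,3)$ entry is

$$\langle P''(z_k)\,i\sigma_k,\,i\sigma_k\rangle=2|\sigma_k|^2+o(1)=6+o(1).$$

The limit matrix is positive definite. Therefore $V$ is invertible and $H_k\succeq cm_k^2I\succ(\lambda_k/M)I$ for small $a_1$ (✓). This validates example 4 and completes the proof of theorem 1. □

## 4. The convergence proof

We begin with a property of smooth convex functions. If a step starts in a direction of almost zero curvature, then the Hessian at its end controls the Hessian along the whole step.

**Lemma 2.** *Let $f\in\mathcal C^d$ be convex, with $4<d\le6$, and write $H=\nabla^2f$. For $x$ and $s$ in a bounded set and $0\le\tau\le1$,*

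$$H(x+\tau s)\preceq7H(x+s)+CE\,I,\qquad\text{where }E=\|s\|^{d-2}+\big(s^tH(x)s\big)^{1/2}.$$

*Proof.* We may assume $\ell=\|s\|>0$. Fix a unit vector $v$. For $|\tau|\le8$, Taylor's theorem gives

$$h(\tau):=v^tH(x+\tau s)v=h_0+h_1\tau+h_2\tau^2+h_3\tau^3+O(E).$$

Here $h_0\ge0$, $h_1=D^3f(x)[s,v,v]$ and $h_2=\frac12D^4f(x)[s,s,v,v]$. We take $h_3=0$ if $d\le5$.

Let $y=\sqrt E$ and $\kappa\in\{-1,0,1\}$. Average the two inequalities

$$(s\pm\kappa yv)^tH(x\pm yv)(s\pm\kappa yv)\ge0$$

and expand $H$ about $x$. The odd powers of $y$ cancel, leaving

$$s^tH(x)s+y^2(h_2+2\kappa h_1+\kappa^2h_0)\ge-C\big(\ell^2y^{d-2}+\ell y^{d-1}+y^4\big).$$

Divide by $y^2$. Since $s^tH(x)s\le E^2$ and $\max(\ell,y)^{d-2}\le CE$, we obtain

$$h_2+2\kappa h_1+\kappa^2h_0\ge-CE.$$

Put $S=h_0+h_2$. The three values of $\kappa$ show that $h_2\ge-CE$ and $|h_1|\le S/2+CE$. In particular $S\ge-CE$ and $h_0\le S+CE$. From $h(\pm8)\ge0$ we get

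$$512|h_3|\le h_0+8|h_1|+64h_2+CE\le69S+CE,$$

and so $|h_3|\le S/4+CE$. Therefore $h(1)\ge S/4-CE$, while $h(\tau)\le7S/4+CE$ on $[0,1]$. □

*Proof of theorem 2.* We have $f\in\mathcal C^d$. Suppose that the iterates are bounded and $\liminf\|g_k\|>0$. No $g_k$ vanishes, for otherwise the iterates would be constant from then on. Hence $\|g_k\|\ge c$. We show that $\sum\lambda_k^p<\infty$. Put

$$\delta_k=-g_k^ts_k,\quad\ell_k=\|s_k\|,\quad u_k=s_k/\ell_k,\quad m_k=\delta_k/\ell_k,\quad q_k(t)=u_k^t\nabla^2f(x_k+tu_k)u_k.$$

The positive sequences $\ell_k$ and $m_k$ are bounded, and (2) gives $\sum\delta_k<\infty$. From

$$\alpha_k^2\|g_k\|^2=\|B_ks_k\|^2\le\|B_k\|\,s_k^tB_ks_k=\|B_k\|\alpha_k\delta_k$$

and (4) we deduce

$$\alpha_k\le C\delta_k,\qquad\max\big(\lambda_k,q_k(0)\big)\le u_k^tB_ku_k\le Cm_k^2.\tag{15}$$

Condition (3) says that

$$\int_0^{\ell_k}q_k(t)\,dt\ge(1-\beta)m_k.\tag{16}$$

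Since $2p=1+1/(d-1)$, we also have the implication

$$m_k\le C\ell_k^{d-1}\quad\Longrightarrow\quad m_k^{2p}\le C\delta_k.\tag{17}$$

The following three cases cover table 1.

*Case 1: $d\le3$, or $f$ is convex and $d\le4$.* If $d\le3$ then $q_k(t)\le q_k(0)+Ct^{d-2}$ on $[0,\ell_k]$. In the convex case,

$$q_k(t)\le q_k(t)+q_k(-t)\le2q_k(0)+Ct^{d-2}.$$

Either way, (15) and (16) give $m_k\le C\delta_km_k+C\ell_k^{d-1}$. Since $\delta_k\to0$, (17) applies for large $k$. Thus $\lambda_k^p\le Cm_k^{2p}\le C\delta_k$, which is summable.

*Case 2: $n=2$ and $3<d\le4$.* Put $m'=g_{k+1}^tu_k$ and $\bar m=\max(m_k,|m'|)$. The integral in (16) equals $m_k+m'$, which is at least $(1-\beta)\bar m$.

Let $v$ be a unit vector orthogonal to $g_{k+1}$. In the plane, every unit vector $u$ lies within $2|g_{k+1}^tu|/\|g_{k+1}\|$ of $v$ or of $-v$. Hence $\|u_k\pm u_{k+1}\|\le C(\bar m+m_{k+1})$ for one of the two signs. By (4) and (15),

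$$q_k(\ell_k)\le u_k^tB_{k+1}u_k\le C(\bar m^2+m_{k+1}^2).$$

The trapezoidal rule for the integral in (16) has error $O(\ell_k^{d-1})$. Since $\bar m$ and $m_{k+1}$ are bounded, we get

$$\bar m\le C_1\ell_k(\bar m+m_{k+1})+C\ell_k^{d-1}$$

for some constant $C_1$. If $C_1\ell_k\le1/5$, this yields

$$m_k\le m_{k+1}/4+C\ell_k^{d-1}.$$

If $C_1\ell_k>1/5$, the same bound holds because $m_k$ is bounded. So either $m_k\le m_{k+1}/2$ or (17) applies. In both situations

$$m_k^{2p}\le\tfrac12m_{k+1}^{2p}+C\delta_k.$$

Summing over $k\le N$ and using the boundedness of $m_{N+1}$, we find $\sum m_k^{2p}<\infty$. By (15), $\sum\lambda_k^p<\infty$.

*Case 3: $f$ is convex and $4<d\le6$.* Here we estimate whole blocks of steps. Fix $N$ and, for $N\le k<2N$, put

$$\rho=\min_{N\le j<2N}m_j^{1/(d-1)},\qquad\mu=\rho^{d-2},\qquad\sigma_k=\delta_k/\rho^d.$$

Write $Q_k=H_k+\mu I$. The constants below do not depend on $N$.

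The number $\rho$ is bounded and $\ell_k\le\sigma_k\rho$. By (15), $s_k^tH_ks_k\le C\delta_k^2$. So the quantity $E$ of lemma 2 is at most $C\mu(1+\sigma_k)^4$, and

$$\nabla^2f(x_k+\tau s_k)+\mu I\preceq K_kQ_{k+1}\quad(0\le\tau\le1),\qquad K_k=C(1+\sigma_k)^4.\tag{18}$$

Taking $\tau=0$ shows that all eigenvalues of $K_kQ_k^{-1/2}Q_{k+1}Q_k^{-1/2}$ are at least 1. Averaging (18) over $\tau$ and using (16) gives

$$K_k\,u_k^tQ_{k+1}u_k\ge(1-\beta)\,m_k/\ell_k.$$

On the other hand,

$$u_k^tQ_ku_k\le Cm_k^2+\mu=\frac{m_k}{\ell_k}\Big(C\delta_k+\frac{\mu\ell_k}{m_k}\Big)\le C\sigma_k\frac{m_k}{\ell_k}.$$

Hence one of those eigenvalues is at least $1/(C\sigma_k)$, and

$$\log\det Q_{k+1}-\log\det Q_k\ge-\log(C\sigma_k)-n\log K_k\ge1-C'\sigma_k.$$

The last inequality holds for a suitable constant $C'$. Indeed, the middle expression tends to $+\infty$ as $\sigma_k\to0$ and decreases only logarithmically as $\sigma_k\to\infty$.

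The eigenvalues of $Q_N$ and $Q_{2N}$ lie in $[\mu,C]$. Summing over the block, we obtain

$$N\le n\log(C/\mu)+C'\rho^{-d}\sum_{N\le k<2N}\delta_k.$$

One of the two terms on the right is at least $N/2$. If it is the first, then $\rho^d\le C\mu\le Ce^{-N/(2n)}$. If it is the second, then $N\rho^d\le C\sum_{N\le k<2N}\delta_k$. Since $\lambda_k$ is nonincreasing, (15) gives $\lambda_{2N}^p\le C\rho^d$. In both situations, therefore,

$$N\lambda_{2N}^p\le CNe^{-N/(2n)}+C\sum_{N\le k<2N}\delta_k.$$

The right side is summable over $N=1,2,4,\dots$, and Cauchy's condensation test gives $\sum\lambda_k^p<\infty$. □

## References

1. R. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, Math. Program. **99**, 127–148, 2004.
2. R. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. **26**, 727–739, 1989.
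3. R. Fletcher, *Practical Methods of Optimization*, second edition, Wiley, Chichester, 1987.
4. F. Jarre and Ph. L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization, Math. Program. **158**, 23–34, 2016.
5. W. F. Mascarenhas, On the divergence of line search methods, Comput. Appl. Math. **26**, 129–169, 2007.
6. W. F. Mascarenhas, Newton's iterates can converge to non-stationary points, Math. Program. **112**, 327–334, 2008.
7. K. Mishchenko, Regularized Newton method with global $O(1/k^2)$ convergence, arXiv:2112.02089, 2021.
8. Y. Nesterov and B. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. **108**, 177–205, 2006.
9. J. Nocedal and S. J. Wright, *Numerical Optimization*, second edition, Springer, New York, 2006.
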